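# On the recovery of a regression function from product moments under multiplicative censoring of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor $X\in(0,1]$ is seen only through $W=XU$, where $U$ is independent of $(X,Y)$ and has an unknown law. We ask how many rows $k$ of the moments $E(Y^kW^j)$ determine the regression of $Y$ on $X$. The true model is smooth, its design density is positive and behaves like $(1-x)^{a-1}$ at $x=1$, and the regression slope at $x=1$ is nonzero. The conditional central moments of $Y$ that are used are constant. Rows $k\le1$ never suffice for all laws of $U$. Rows $k\le2$ suffice if the regression function never returns to its endpoint value. Among $C^s$ design densities, $s>a-1$, returns are allowed if the ratio of their slope to the endpoint slope, on the logarithmic scale, avoids $[0,2a/(2s+3)]$. For $a=1$ this threshold is sharp. Rows $k\le3$ suffice among continuous densities if no ratio equals $0$ or $1$. For $a=1$, under quantitative conditions of the same kind, the moments with $j\le\alpha$ locally determine a $C^s$ regression function to within $O(\alpha^{-s})$, up to scale and away from its endpoint value. This order is optimal even without censoring.

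*Keywords:* Product moments; Multiplicative censoring; Errors in variables; Identification; Volterra equations

## 1. Introduction

Mnatsakanov and Garai [1] approximate the conditional mean and variance of $Y$ given $X$ from the product moments $E(Y^kX^j)$, $k=0,1,2$. They also treat Vardi's multiplicative-censoring model [2], in which $X$ is multiplied by an independent uniform variable. Here we join the two problems and drop all knowledge of the censoring law. The data are

$$m(k,j)=E(Y^kW^j),\qquad W=XU,\qquad k=0,\dots,K,\quad j=0,1,\dots, \tag{1}$$

where $U>0$ is independent of $(X,Y)$ and has finite moments.

If the law of $U$ is known, division by $EU^j$ removes the censoring, as in [1, Remark 3]. If it is unknown, the three rows used in [1] face three unknown functions: the design density, the regression function and the law of $U$. The objective of this paper is to decide when these rows still suffice.

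After taking logarithms, (1) is a regression with errors in variables. Most nonparametric work assumes a known error law [3,4], a sample of errors [5], or replicates [6]. Without such information, the linear model goes back to Reiersøl [7], and finitely many moments can identify it [8]. Ben-Moshe, D'Haultfœuille and Lewbel [9] use low-order moments in additive and polynomial models that contain a second, correctly measured, covariate.

The closest nonparametric results are those of Schennach and Hu [10] and of Gassiat, Le Corff and Lehéricy [11]. Both use the entire joint law, and both require the regression error to be independent of the predictor. In [10] the characteristic functions of the errors must not vanish. In [11] the signal must have tails lighter than Gaussian, which excludes $\log X$ for every Beta design. We use only two or three conditional moments of $Y$, and impose neither restriction. In exchange we need smoothness and a regular endpoint, so our results do not contain theirs. We know of no earlier result in which finitely many conditional moments identify a nonparametric regression function without further variables.

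For smooth models with a Beta-type endpoint, the answer depends on the points where the regression function returns to its endpoint value. With no such point, a constant conditional variance is enough. A return with a small positive relative slope lets a second solution branch off, and we find the critical slope. A constant third central moment removes this branching.

The first step of the proofs is the cross-relation of blind channel identification [12]; a similar elimination is used in [11]. We combine it with the quadratic identity $(rf)^2=f\cdot r^2f$. This gives a nonlinear Volterra system that is singular at the endpoint and at each return. Standard facts on Volterra equations can be found in [13].

The article is organized as follows. Section 2 contains the identification theorems and the counterexamples. Section 3 gives a stability estimate and the uniform rate of approximation from finitely many moments.

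## 2. Recovering the regression function

### 2.1. The model

A constant factor can be moved between $X$ and $U$. We therefore normalize every bounded predictor by $\operatorname{ess\,sup}X=1$. Put $T=-\log X$, let $f$ be the density of $T$, and let $r(t)=E(Y\mid T=t)$.

A *model of order $K$* is such a pair $(X,Y)$ with $E|Y|^K<\infty$ for which

$$c_k=E[(Y-r(T))^k\mid T],\qquad 2\le k\le K,$$

are constants. Order 2 means homoscedasticity with unknown variance. A model is *regular with exponent $a>0$* if

$$f(t)=t^{a-1}\phi(t),\qquad \phi,r\in C^\infty[0,\infty),\qquad \phi>0,\qquad r'(0)\ne0 .$$

A *return* is a point $t_0>0$ with $r(t_0)=r(0)$. Its *slope ratio* is $\kappa=r'(t_0)/r'(0)$.

Quantities of a competing model carry a tilde. Two models are *$K$-equivalent* if they give the same moments (1) for some choice of $U$ and $\tilde U$. A model of order $K$ is *identified* in a class if each $K$-equivalent member of the class has the same $f$, $r$ (almost everywhere) and $c_k$. Then $U$ and $\tilde U$ also have the same moments. Competitors are not assumed to be regular.

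Write $*$ for convolution on $[0,\infty)$ and $\hat v(z)=\int_0^\infty e^{-zt}v(t)\,dt$. Let $u_k=r^kf$ and $v_k=f\,E(Y^k\mid T=\cdot)$. Then $m(k,j)=\hat v_k(j)\,EU^j$, and

$$v_0=f,\qquad v_1=u_1,\qquad v_2=u_2+c_2f,\qquad v_3=u_3+3c_2u_1+c_3f .$$

Applying one affine map to both responses, we assume in the proofs that $r(0)=0$ and $r'(0)=1$.

**Lemma 1.** *For $K$-equivalent models,*

$$D_k:=v_k*\tilde f-f*\tilde v_k=0,\qquad k\le K. \tag{2}$$

**Proof.** The ratio $m(k,j)/m(0,j)$ equals $\hat v_k(j)/\hat f(j)$. Hence $\hat D_k(j)=0$ for all integers $j\ge0$. Since $D_k$ is integrable, uniqueness in the Hausdorff moment problem gives (2). □

**Remark 1.** Relation (2) also holds, with no moment assumption on $U$ or $\tilde U$, when the two models give the same law of $W$ and the same $E(Y^k\mid W)$, $k\le K$. Indeed, characteristic functions do not vanish near the origin, so $\hat D_k(i\omega)=0$ for small real $\omega$. As $\hat D_k$ is analytic in the right half-plane and continuous on its closure, $D_k=0$. Theorems 1 and 2 use only (2), so they apply to an arbitrary error law.

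**Lemma 2.** *In a regular model, convolution with $f$ is injective on $L^1_{\rm loc}[0,\infty)$, and there are $g_j\in C^\infty[0,\infty)$ with*

$$u_j=g_j*u_{j-1},\qquad g_j(0)=a+j-1,\qquad j\ge1 .$$

**Proof.** Let $I^b$ be the Riemann–Liouville integral. If $\psi$ is smooth and $b>0$, then $t^b\psi=I^b\chi$ with $\chi$ smooth and $\chi(0)=\Gamma(b+1)\psi(0)$. To see this, take an integer $n>b$. Then $I^{n-b}(t^b\psi)$ is $t^n$ times a smooth function, and $\chi$ is its $n$th derivative.

With $b=a+j-1$ we may thus write $u_{j-1}=\phi(0)t^{b-1}+I^b\chi_0$ and $u_j=I^b\chi_1$, where $\chi_1(0)=\Gamma(b+1)\phi(0)$. For any $g$,

$$g*u_{j-1}=I^b\big(\Gamma(b)\phi(0)g+\chi_0*g\big).$$

The operator in parentheses is a Volterra operator of the second kind. It is bijective on $L^1_{\rm loc}$ and on $C^\infty$, and both claims follow. □

### 2.2. Conditional mean and variance

**Theorem 1.** *Consider a regular model of order 2 with exponent $a$.*

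*(i) If $r$ has no return, the model is identified among all models of order 2.*

*(ii) Let $s\ge0$ be an integer with $s>a-1$. If no slope ratio lies in*

$$\Big[0,\ \frac{2a}{2s+3}\Big], \tag{3}$$

*the model is identified among the models of order 2 with $\tilde f\in C^s(0,\infty)$.*

*(iii) If no slope ratio is zero, the model is identified among the models of order 2 with $\tilde f\in C^\infty(0,\infty)$.*

**Proof.** *Step 1: the variance.* By Lemmas 1 and 2,

$$\tilde u_1=g_1*\tilde f,\qquad \tilde u_2+(\tilde c_2-c_2)\tilde f=g_2*\tilde u_1 .$$

Let $F(t)=\int_0^t\tilde f$, which is positive for $t>0$. Near zero, $g_1$ and $g_2$ are positive, so $\tilde u_1\asymp F$ and $0<g_2*\tilde u_1\le CtF$.

If $\tilde c_2>c_2$, this gives $\tilde f\le CF$. If $\tilde c_2<c_2$, then $(c_2-\tilde c_2)\tilde f^2\le\tilde f\tilde u_2=\tilde u_1^2$, and again $\tilde f\le CF$. In either case Gronwall's inequality forces $F=0$ near zero, a contradiction. So $\tilde c_2=c_2$, and

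$$\tilde u_1=g_1*\tilde f,\qquad \tilde u_2=g_2*\tilde u_1,\qquad \tilde f\,\tilde u_2=\tilde u_1^2 . \tag{4}$$

This system is unchanged when $\tilde f$ is multiplied by a constant.

*Step 2: the endpoint.* On a small interval $(0,t_*)$, the functions $\tilde u_1,\tilde u_2$ are positive and continuous. Hence $\tilde f=\tilde u_1^2/\tilde u_2$ and $\tilde r=\tilde u_2/\tilde u_1$ have $C^1$ versions there, and $\tilde r(0+)=0$. Define the bounded functions

$$\tilde\Psi_j=\frac{g_j'*\tilde u_{j-1}}{g_j*\tilde u_{j-1}},\qquad j=1,2 .$$

Differentiating (4) gives $(\log\tilde u_j)'=(a+j-1)/\tilde r+\tilde\Psi_j$. Therefore

$$\tilde r'=1+\tilde r(\tilde\Psi_2-\tilde\Psi_1),\qquad (\log\tilde f)'=\frac{a-1}{\tilde r}+2\tilde\Psi_1-\tilde\Psi_2 .$$

Put $\tilde J(t)=\int_0^t\exp\{\int_0^u(\tilde\Psi_1-\tilde\Psi_2)\}\,du$. Integration yields

$$\tilde r=\tilde J/\tilde J',\qquad \tilde f=\text{const}\cdot\tilde J^{\,a-1}\exp\int_0^t(2\tilde\Psi_1-\tilde\Psi_2). \tag{5}$$

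The true model satisfies the same formulas. Rescale $\tilde f$ so that the two constants agree. Then $d(t)=\sup_{(0,t]}|\log(\tilde f/f)|$ is finite, and it also bounds $|\log(\tilde u_1/u_1)|$ on $(0,t]$.

Each $\Psi_j(t)$ is the mean of the bounded function $(g_j'/g_j)(t-u)$ under the weight $g_j(t-u)u_{j-1}(u)\,du$. Multiplying this weight by a factor in $[e^{-d},e^d]$ changes the mean by at most $Cd$. So (5) gives $d(t)\le Ct\,d(t)$. Thus $\tilde f=f$ and $\tilde r=r$ near zero.

*Step 3: continuation.* Put $w_j=\tilde u_j-u_j$, so that $w_j=g_j*w_{j-1}$ for $j=1,2$. Let $(0,t_0)$ be the largest interval on which $w_0=0$ almost everywhere, and suppose $t_0<\infty$.

If $r(t_0)\neq0$, then near $t_0$

$$|w_0|=\Big|\frac{\tilde u_1^2}{\tilde u_2}-\frac{u_1^2}{u_2}\Big|\le C(|w_1|+|w_2|)\le C\int_{t_0}^t|w_0| .$$

Gronwall's inequality contradicts the choice of $t_0$. Thus $t_0$ is a return. If there is none, $w_0\equiv0$, and comparing total masses shows that the rescaling was trivial. This proves (i).

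*Step 4: a return.* Now let $\kappa=r'(t_0)\ne0$ and let $\tilde f$ be continuous. Put $\tau=t-t_0>0$, $\rho=r/\tau$ and $y=(y_1,y_2)^\top=(w_1/\tau,\ w_2/\tau^2)^\top$. Then $y\to0$ as $\tau\to0$. The last equation in (4) reads

$$w_0=\frac{f(2\rho y_1-y_2)+y_1^2}{f\rho^2+y_2}=\frac{2\kappa y_1-y_2}{\kappa^2}+O(\tau|y|+|y|^2). \tag{6}$$

The first two equations become

$$\tau y_1'=aw_0-y_1+g_1'*w_0,\qquad \tau y_2'=(a+1)y_1-2y_2+\tau^{-1}g_2'*w_1 .$$

With $S(\tau)=\sup_{(0,\tau]}|y|$ we obtain

$$\tau y'=By+R,\qquad B=\begin{pmatrix}2a/\kappa-1&-a/\kappa^2\\ a+1&-2\end{pmatrix},\qquad |R|\le C(\tau+S)S. \tag{7}$$

The eigenvalues of $B$ are the roots of

$$\pi(q)=\kappa^2(q+1)(q+2)-2a\kappa(q+2)+a(a+1).$$

As a quadratic in $\kappa$, $\pi(s)$ has discriminant $4a(s+2)(a-s-1)<0$. Hence $\pi(s)>0$. Also $\pi'(s)=\kappa^2(2s+3)-2a\kappa$ is positive exactly when $\kappa$ is outside (3). In that case both eigenvalues have real part less than $s$. So $\|\lambda^B\|\le C\lambda^{q_0}$ for all $\lambda\ge1$, with some $q_0<s$.

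Since $w_0\in C^s$ vanishes to the left of $t_0$, we have $w_0=o(\tau^s)$, and so $y=o(\tau^s)$. Variation of constants gives

$$y(\tau)=\int_0^\tau(\tau/u)^BR(u)\,\frac{du}{u}.$$

The finite quantity $N(\tau)=\sup_{u\le\tau}u^{-s}|y(u)|$ therefore satisfies $N\le o(1)N$. Thus $y=0$ for small $\tau$, and $w_0=0$ there by (6). This contradiction proves (ii).

For (iii), choose $s>a-1$ so large that the slope ratio at $t_0$ is outside (3). □

**Example 1.** Let $X\sim\mathrm{Beta}(p,a)$, and let $E(Y\mid X=x)$ be smooth and strictly monotone on $(0,1]$, with nonzero slope at $1$. Assume constant conditional variance. By Theorem 1(i), the rows $k=0,1,2$ determine the design, the regression function, the variance and all moments of $U$. No parametric form is assumed in the recovery.

### 2.3. The third conditional moment

**Theorem 2.** *Consider a regular model of order 3 in which no slope ratio equals $0$ or $1$. It is identified among the models of order 3 with $\tilde f$ continuous on $(0,\infty)$.*

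**Proof.** Steps 1–3 above apply. Relation (2) with $k=3$ gives $\tilde u_3+(\tilde c_3-c_3)\tilde f=g_3*\tilde u_2$. The models agree near zero, so $\tilde c_3=c_3$ and $w_3=g_3*w_2$.

Suppose that $t_0<\infty$. Then $t_0$ is a return, (6) and (7) hold, and $S(\tau)>0$ for all $\tau>0$. Near $t_0$ the density $\tilde f$ is bounded below, and $\tilde f(\tilde r-r)=w_1-rw_0=O(\tau S)$. Hence

$$Q:=w_2-2rw_1+r^2w_0=\tilde f(\tilde r-r)^2=O(\tau^2S^2),$$

$$Q^+:=w_3-2rw_2+r^2w_1=\tilde rQ=O(\tau^3S^2).$$

Using $w_j'=(a+j-1)w_{j-1}+g_j'*w_{j-1}$, we find

$$(Q^+)'=aQ+2(1-r')(w_2-rw_1)+O(\tau^3S).$$

Integrate this identity. Since $\kappa\ne1$,

$$\int_0^\tau u^2\big(y_2(u)-\kappa y_1(u)\big)\,du=o\big(\tau^3S(\tau)\big). \tag{8}$$

Choose $\tau_n\to0$ with $|y(\tau_n)|=S(\tau_n)$. By (7), a subsequence of the functions $u\mapsto y(\tau_nu)/S(\tau_n)$ converges boundedly, and locally uniformly on $(0,1]$. The limit is a nonzero solution of $uz'=Bz$. By (8), $z_2=\kappa z_1$ identically. So $(1,\kappa)^\top$ is an eigenvector of $B$.

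But $B(1,\kappa)^\top=(a/\kappa-1,\ a+1-2\kappa)^\top$, which is proportional to $(1,\kappa)^\top$ only if $\kappa=1$. Hence $t_0=\infty$. □

**Remark 2.** Regard the regression function as an element of $C^\infty[0,1]$ in the variable $x$. The conditions on $r$ in Theorems 1(iii) and 2 then hold on an open dense set. Indeed, by Sard's theorem, adding a suitable small multiple of $x-1$ makes the endpoint slope nonzero, the two endpoint values distinct, and all returns transversal. The finitely many slope ratios can then be moved off $1$ by local perturbations. All these properties are open.

### 2.4. Sharpness

The next theorem shows that the failures occur already under the uniform censoring of [1,2].

**Theorem 3.** *Let $U$ be uniform on $(0,1)$.*

*(i) For each regular model there are a regular model with the same exponent and $\tilde r\ne r$, and a variable $\tilde U\in(0,1)$, that give the same moments (1) for $k\le1$.*

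*(ii) Let $s\ge1$ be an integer. Let $r\in C^\infty[0,\infty)$ satisfy $r'(0)\neq0$, $|r'(t)|\le Ce^{-t}$ and $r(\infty)\ne r(0)$. Suppose that its last return has slope ratio*

$$0<\kappa<\frac2{2s+3}.$$

*Then there are $\theta,\lambda>0$ with the following property. Let $X$ have density proportional to $\theta+x^\lambda$, and let $Y=r(T)+\varepsilon$, with $\varepsilon$ independent, centred and square integrable. Then the moments (1) for $k\le2$ are also given by some $\tilde U\in(0,1)$ and a model of order 2 with $\tilde f,\tilde r\in C^s[0,\infty)$, $\tilde f>0$ and $\tilde r\ne r$.*

**Proof.** It suffices to construct a model for which

$$\tilde v_k=\text{const}\cdot(v_k+h*v_k)\quad(k\le K),\qquad \int_0^\infty e^t|h|<\tfrac12 . \tag{9}$$

Indeed, the Neumann series gives the convolution inverse $\delta_0+h^\sharp$ of $\delta_0+h$, with $\int e^t|h^\sharp|<1$. The density of $-\log U$ is $e^{-t}$, and its convolution with $\delta_0+h^\sharp$ is positive. After normalization we take this as the density of $-\log\tilde U$. The moments then agree.

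(i) Take $h=e^{-2t}/4$ and $\tilde r=(u_1+h*u_1)/(f+h*f)$. The new model is regular, and $\tilde r-r\sim-t^2/(4a(a+1))$ at zero.

(ii) Let $t_0$ be the last return. We first work with the unnormalized function $f=1+\theta e^{(\Lambda+1)t}$, for which $a=1$. The constants $\Lambda$ and $\theta$ are fixed in Step 2, and their choice does not depend on Step 1.

*Step 1: branching.* The polynomial $\pi$ has discriminant $\kappa^2(\kappa^2+4\kappa-4)<0$. So $B$ has nonreal eigenvalues, with real part

$$q=\frac1\kappa-\frac32>s .$$

Define $w_0$ by (6), and consider the integral form of (7):

$$y(\tau)=\tau^By_0+\int_0^\tau(\tau/u)^BR(u)\,\frac{du}u,\qquad 0<|y_0|\le1 .$$

On bounded sets for the norm $\sup\tau^{-q}|y|$, the term $R$ has Lipschitz constant $O(\tau)$, because $q>1$. The contraction principle gives a solution on a fixed interval $[t_0,t_1]$ with $t_1\le t_0+1$. It satisfies $y=\tau^By_0+O(|y_0|\tau^{q+1})$.

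Substitute $u=\tau u'$ in the convolutions in $R$ and differentiate (7) repeatedly. This gives $(\tau\partial_\tau)^iy=O(|y_0|\tau^q)$ for every $i$. Thus $w_0$, extended by zero to the left, belongs to $C^s[0,t_1]$ and has norm $O(|y_0|)$. The functions $\tilde u_j=u_j+w_j$ satisfy (4) on $[0,t_1]$.

As $\tau\to0$, the vector $\tau^{-q}\tau^By_0$ runs around an ellipse. Hence

$$\tilde f\,\tilde r\,(\tilde r-r)=w_2-rw_1=\tau^2(y_2-\rho y_1)$$

does not vanish identically, and $\tilde r\ne r$.

Define $h$ on $[0,t_1]$ by $w_0=h*f$. It is continuous and $O(|y_0|)$, and $w_j=h*u_j$ by Lemma 2.

*Step 2: extension to the half-line.* Put

$$L_j[h](t)=\int_0^th(t-v)\big(r(v)-r(t)\big)^jf(v)\,dv. \tag{10}$$

For $\tilde u_j=u_j+h*u_j$, the identity $\tilde f\tilde u_2=\tilde u_1^2$ is equivalent to $L_2=L_1^2/\tilde f$. It holds at $t_1$, so for $t\ge t_1$ it suffices to solve its derivative:

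$$f(0)r(t)^2h(t)+\int_0^th(t-v)(\partial_t+\partial_v)P(t,v)\,dv=\big(L_1^2/\tilde f\big)', \tag{11}$$

where $P(t,v)=(r(v)-r(t))^2f(v)$.

Use the norm $\|h\|=\sup e^{-\Lambda t}|h(t)|$. For $v\le t$, both $|r(v)-r(t)|$ and $|r'(v)-r'(t)|$ are at most $Ce^{-v}$. So the integral operator in (11) has norm at most $C(\Lambda^{-1}+\theta(\Lambda+2))$, with $C$ depending only on $r$.

Choose $\Lambda$ large and then $\theta$ small, so that this norm is below $\frac12\inf_{t\ge t_0+1}r(t)^2$. The left side of (11) is then boundedly invertible on functions supported in $[t_1,\infty)$. On $[t_1,t_0+1]$ it is a Volterra operator of the second kind, and beyond that interval the Neumann series converges.

With constants that now depend on $\Lambda$ and $\theta$,

$$|h*f|+|(h*f)'|\le C\|h\|f,\qquad |L_1|+|L_1'|\le C\|h\|(1+t)e^{\Lambda t}.$$

Since $f\ge\theta e^{(\Lambda+1)t}$, the right side of (11) has norm $O(\|h\|^2)$ and Lipschitz constant $O(\|h\|)$ on small balls. For small $y_0$, the contraction principle therefore extends $h$ to a solution with $\|h\|=O(|y_0|)$.

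Then $\tilde f\asymp f$ and $\tilde r-r=L_1/\tilde f=O(|y_0|)$. For small $y_0$, $\tilde r$ has no zero in $(t_0,\infty)$. Repeated differentiation of (4) shows that $\tilde f$ and $\tilde r$ are smooth there.

*Step 3: normalization.* Multiply $f$, $\tilde f$ and $h$ by $e^{-(\Lambda+2)t}$, and normalize the two densities. The convolution identities are preserved up to a common constant, and now $|h|\le C|y_0|e^{-2t}$. Thus (9) holds with $K=2$ and $\tilde Y=\tilde r(\tilde T)+\varepsilon$. The density of $X$ is proportional to $\theta+x^{\Lambda+1}$. □

**Example 2.** The cubic $E(Y\mid X=x)=(1-x)(2x-1)(4x-1)$ returns to zero at $x=1/2$ and $x=1/4$, with slope ratios $-1/6$ and $1/8$. Under any regular design with $a=1$, the rows $k\le2$ identify it among homoscedastic models with $C^7$ densities. Under the design of Theorem 3(ii), they fail to do so among those with $C^6$ densities. In models of order 3, the row $k=3$ restores identification among all continuous densities.

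**Remark 3.** The value $\kappa=1$ cannot be allowed in Theorem 2. Let $r$ have period $p$ and let $a>1$. In (9), take for $h$ a small point mass at $p$. This gives a different continuous design density that is equivalent to the first for every $K$.

## 3. Approximation from finitely many moments

In this section the design density is positive at the endpoint, and only finite smoothness is assumed. Fix an integer $s$ and constants $M,\ell>0$. Let $\mathcal M$ be the class of models of order $K$ such that:

- $f,r\in C^s[0,\infty)$, and all their derivatives of order at most $s$ are bounded by $M$;
- $|c_k|\le M$, and $f\ge1/M$ on $[0,\ell]$.

The true model is assumed to satisfy $|r'(0)|\ge1/M$ and one of the following conditions:

**(A)** $K=2$, $s\ge3$, and $|r(t)-r(0)|\ge t/M$ on $[0,\ell]$.

**(B)** $K=3$, $s\ge5$, and $|r(t)-r(0)|+|r'(t)-r'(0)|\ge t/M$ on $[0,\ell]$.

Set $r(t)=r(0)$ for $t<0$, and let $E_\epsilon=\{t\in[0,\ell]:|r(t)-r(0)|\ge\epsilon\}$. Constants depend only on $s,M,\ell$, and also on $\epsilon$ where indicated. A shift of $t$ corresponds to a change of scale of $X$.

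**Theorem 4.** *Let two models belong to $\mathcal M$, and let the first satisfy the assumptions above. Suppose that $|D_k'|\le\Delta$ on $[0,\ell]$ for $k\le K$, where $\Delta>0$. Then*

$$|\tilde c_2-c_2|\le C\Delta,\qquad \sup_{[0,\ell]}|\tilde r-r|\le C\Delta^{5/9}.$$

*Moreover, there is $\zeta$ with $|\zeta|\le C\Delta^{2/3}$ such that, for every $\epsilon>0$,*

$$\sup_{t\in E_\epsilon}|\tilde r(t)-r(t-\zeta)|\le C_\epsilon\Delta. \tag{12}$$

**Proof.** We may assume that $\Delta$ is small.

*Step 1: reduction.* Write $\tilde f=h_0f+h*f$ on $[0,\ell]$, where $h_0=\tilde f(0)/f(0)\asymp1$. Differentiation gives a Volterra equation of the second kind for $h$. So $h$ exists and is bounded in $C^{s-1}[0,\ell]$.

Put $e_k=h_0v_k+h*v_k-\tilde v_k$. Then $D_k=f*e_k$, so $D_k'=f(0)e_k+f'*e_k$ and $e_k=O(\Delta)$. At $t=0$ this shows that the first $K$ conditional moments of the two responses differ by $O(\Delta)$. Hence $\tilde c_k-c_k=O(\Delta)$ and $h_0u_j+h*u_j=\tilde u_j+O(\Delta)$. In the notation (10),

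$$L_j[h]=\tilde f\,(\tilde r-r)^j+O(\Delta),\qquad 1\le j\le K. \tag{13}$$

Fix $t_*\le\ell$ and put $\eta=\eta(t_*)=\Delta+\sup_{[0,t_*]}(\tilde r-r)^2$. The estimates in Steps 2 and 3 hold on $[0,t_*]$, uniformly in $t_*$. By (13), $L_j[h]=O(\eta)$ for $2\le j\le K$.

*Step 2: the endpoint.* Choose $t_1$ so that $|r(t)|\ge ct$ on $[0,t_1]$. Under (A) take $t_1=\ell$. We have

$$L_2[h](t)=\int_0^tu^2h(u)\,H(t,u)\,du,\qquad H(t,u)=\Big(\frac{r(t-u)-r(t)}u\Big)^2f(t-u).$$

The kernel $H$ is $C^1$ in $u$, and $H(t,t)\ge c$ on $[0,t_1]$. Integration by parts and Gronwall's inequality give $\int_0^tu^2h=O(\eta)$ for $t\le t_1$.

Under (A) put $h_1=h$. Under (B) let $h_1$ be $h$ times a smooth cutoff equal to $1$ on $[0,t_1/2]$ and to $0$ beyond $t_1$. Put $h_2=h-h_1$ and $G_j(t)=\int_0^tu^jh_1$. Then $G_2=O(\eta)$. Splitting the integrals at $\eta^{1/3}$ gives

$$G_1=O(\eta^{2/3}),\qquad G_0=O(\eta^{1/3}).$$

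For $\psi\in C^3$, the function $(\psi(u)-\psi(0)-u\psi'(0))/u^2$ is $C^1$. Hence

$$\int_0^th_1\psi=\psi(0)G_0(t)+\psi'(0)G_1(t)+O\big(\eta\|\psi\|_{C^3}\big).$$

In particular,

$$h_1*f=fG_0-f'G_1+O(\eta),\qquad L_1[h_1]=-r'fG_1+O(\eta), \tag{14}$$

and $L_2[h_1]$, $L_3[h_1]$ are $O(\eta)$.

*Step 3: the returns.* This step is needed only under (B). By Step 2, $L_2[h_2]$ and $L_3[h_2]$ are $O(\eta)$. Let $\Omega=I^5h_2$. For $g\in C^5$,

$$h_2*g=\sum_{i=0}^4g^{(i)}(0)\,\Omega^{(4-i)}+g^{(5)}*\Omega. \tag{15}$$

Apply (15) to $L_2[h_2]/f(0)$ and to $(L_3[h_2]+rL_2[h_2])/f(0)$, and call the resulting finite sums $A$ and $A^+$. Then $|A|+|A^+|\le C(\eta+\int_0^t|\Omega|)$, and

$$A=r^2\Omega^{(4)}+r(-2+O(r))\Omega'''+(2+O(r))\Omega''+\cdots,$$

$$A^+=r^2\Omega'''+r(-4+O(r))\Omega''+(6+O(r))\Omega'+\cdots .$$

The coefficients are polynomials in $r=r(t)$. Dots denote lower derivatives of $\Omega$, and $O(r)$ denotes a term divisible by $r$.

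Put $\gamma=1-r'$. Direct computation gives

$$Z:=(A^+)'-A=rp\,\Omega'''+(4\gamma+O(r))\Omega''+\cdots,\qquad p=-2\gamma+O(r),$$

$$rZ'-pA=rp_1\Omega'''+(4\gamma+O(r))\Omega''+\cdots,\qquad p_1=-2\gamma r'+O(r).$$

Eliminating $\Omega'''$, we get

$$p(rZ'-pA)-p_1Z=(-8\gamma^3+O(r))\Omega''+\cdots. \tag{16}$$

All coefficients here are polynomials in $r,r',r''$, so they are $C^2$. The left side of (16) involves at most two derivatives of $A$ and $A^+$.

The functions $\Omega$, $A$ and $A^+$ vanish on $[0,t_1/2]$. Integrate (16) twice and the formula for $A$ four times, moving derivatives onto the coefficients. This yields

$$\big(r^2+|8\gamma^3+O(r)|\big)\,|\Omega(t)|\le C\Big(\eta+\int_0^t|\Omega|\Big).$$

By (B), the factor on the left is bounded below on $[t_1/2,\ell]$. Gronwall's inequality gives $\Omega=O(\eta)$.

Extended by zero, $\Omega$ is bounded in $C^9(-\infty,t_*]$. The Landau–Kolmogorov inequality gives $\Omega^{(i)}=O(\eta^{5/9})$ for $i\le4$. By (15), $L_1[h_2]=O(\eta^{5/9})$.

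*Step 4: conclusion.* By (13), (14) and Step 3, $\tilde r-r=O(\eta^{5/9})$ on $[0,t_*]$. Therefore

$$\eta\le\Delta+C\eta^{10/9}.$$

The function $\eta(t_*)$ is continuous, and $\eta(0)=\Delta+O(\Delta^2)$. For small $\Delta$ it cannot reach $2\Delta$. This proves the uniform bound, and all estimates above hold on $[0,\ell]$ with $\Delta$ in place of $\eta$.

Let $t\in E_\epsilon$. On an interval $[t-c\epsilon,t]$, the leading coefficient of $A$ is bounded below, while $A$ and $\Omega$ are $O(\Delta)$. Interpolation of the intermediate derivatives gives $\Omega^{(i)}=O_\epsilon(\Delta)$ there for $i\le4$. So $h_2*f$ and $L_1[h_2]$ are $O_\epsilon(\Delta)$ at $t$.

Also $t\ge c\epsilon$, so $G_j(t)=G_j(\ell)+O_\epsilon(\Delta)$ for $j=0,1$. Put $b=h_0+G_0(\ell)\asymp1$ and $\zeta=G_1(\ell)/b=O(\Delta^{2/3})$. By (13) and (14),

$$\tilde f=bf+O_\epsilon(\Delta^{2/3}),\qquad \tilde f(\tilde r-r)=-b\zeta fr'+O_\epsilon(\Delta).$$

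Thus $\tilde r=r-\zeta r'+O_\epsilon(\Delta)$. Since $\zeta^2=O(\Delta)$, Taylor's formula gives (12). □

Given the moments (1) for $j\le\alpha$, define an approximation $r_\alpha$ as the regression function of any model in $\mathcal M$ that satisfies

$$\frac{E(\tilde Y^k\tilde X^j)}{E\tilde X^j}=\frac{m(k,j)}{m(0,j)},\qquad k\le K,\quad j\le\alpha. \tag{17}$$

The true model is one solution, and (17) does not involve the law of $U$.

**Theorem 5.** *Let the true model be as in Theorem 4, and let $\alpha\ge1$.*

*(i) For every law of $U$ and every solution of (17), there is $\zeta=O(\alpha^{-2s/3})$ such that*

$$\sup_{t\in E_\epsilon}|r_\alpha(t)-r(t-\zeta)|\le C_\epsilon\,\alpha^{-s}.$$

*Also $\sup_{[0,\ell]}|r_\alpha-r|\le C\alpha^{-5s/9}$, and the variance is recovered to within $C\alpha^{-s}$.*

*(ii) Let $M$ be large and $\epsilon$ small. Then the order $\alpha^{-s}$ in the display cannot be improved, even if $U=1$ is known.*

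**Proof.** (i) We may assume that $\alpha$ is large. The function $D_k$ belongs to $C^{s+1}[0,\infty)$, and its derivatives up to that order are $O(1+t)$. So $g(x)=x^{s+2}D_k(-\log x)$ is bounded in $C^{s+1}[0,1]$. By (17), $g$ is orthogonal to all polynomials of degree at most $\alpha-s-3$.

The indicator of an interval is within $C/\alpha$ of such a polynomial in $L^1[0,1]$; see [14]. Hence $G(x)=\int_0^xg$ satisfies $\|G\|_\infty\le C\|g\|_\infty/\alpha$. For $0<b\le1$, the Landau–Kolmogorov inequalities give

$$\|g\|_\infty\le C\big(b^{-1}\|G\|_\infty+b^{s+1}\big),\qquad \|g'\|_\infty\le C\big(b^{-1}\|g\|_\infty+b^s\big).$$

Take $b$ to be a large multiple of $1/\alpha$. Then $\|g\|_\infty=O(\alpha^{-s-1})$ and $\|g'\|_\infty=O(\alpha^{-s})$. Theorem 4 applies with $\Delta=C\alpha^{-s}$.

(ii) Let $X$ be uniform and $N=K(\alpha+1)+1$. Take smooth bumps $\psi_1,\dots,\psi_N$ with disjoint supports in $[\ell/2,\ell]$, widths of order $1/N$, and heights $cN^{-s}$ with $c$ small. For $\xi$ on the boundary of $[-1,1]^N$, put

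$$r_\xi(t)=1-e^{-t}+\sum_i\xi_i\psi_i(t),\qquad Y_\xi=r_\xi(T).$$

These models satisfy all the assumptions. The map

$$\xi\mapsto\big(E(Y_\xi^kX^j)-E(Y_{-\xi}^kX^j)\big)_{1\le k\le K,\ 0\le j\le\alpha}$$

is odd and continuous, with values in $\mathbb R^{N-1}$. By the Borsuk–Ulam theorem it has a zero $\xi$. The two corresponding models have the same moments, and $\|r_\xi-r_{-\xi}\|_\infty=2cN^{-s}$.

For small $\epsilon$ we have $E_\epsilon\supset[\ell/4,\ell]$. Suppose that $|r_{-\xi}(t)-r_\xi(t-\zeta)|\le d$ on $E_\epsilon$. Evaluation at $t=\ell/3$ gives $\min(|\zeta|,1)\le Cd$. Evaluation at the top of a bump with $|\xi_i|=1$ then gives $N^{-s}\le Cd$. □

## 4. Conclusion

For smooth homoscedastic models with a Beta-type endpoint, the three rows of product moments used in [1] still determine the regression function after censoring by an unknown law. The only possible obstruction is a return to the endpoint value. Among $C^s$ densities with $s>a-1$, such a return is harmless when its slope ratio avoids $[0,2a/(2s+3)]$, and for $a=1$ the threshold cannot be lowered. If the third central moment is also constant, one further row leaves only the ratios $0$ and $1$ as exceptions. Under the conditions of Section 3, ignorance of the censoring law costs nothing in the order of approximation, up to scale and away from the endpoint value.

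We have not settled the boundary value of the slope ratio, nor the sharpness of the threshold for $a\ne1$. The moments are treated as exact, so sampling error and the efficient numerical solution of (17) are not addressed.

## References

[1] R.M. Mnatsakanov, B. Garai, On the moment-recovered approximations of regression and derivative functions with applications, J. Comput. Appl. Math. 315 (2017) 17–31.

[2] Y. Vardi, Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation, Biometrika 76 (1989) 751–761.

[3] J. Fan, Y.K. Truong, Nonparametric regression with errors in variables, Ann. Statist. 21 (1993) 1900–1925.

[4] D. Belomestny, A. Goldenshluger, Nonparametric density estimation from observations with multiplicative measurement errors, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020) 36–67.

[5] J. Johannes, Deconvolution with unknown error distribution, Ann. Statist. 37 (2009) 2301–2323.

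[6] J. Capitao-Miniconi, É. Gassiat, L. Lehéricy, Deconvolution of repeated measurements corrupted by unknown noise, arXiv:2409.02014.

[7] O. Reiersøl, Identifiability of a linear relation between variables which are subject to error, Econometrica 18 (1950) 375–389.

[8] T. Erickson, T.M. Whited, Two-step GMM estimation of the errors-in-variables model using high-order moments, Econometric Theory 18 (2002) 776–799.

[9] D. Ben-Moshe, X. D'Haultfœuille, A. Lewbel, Identification of additive and polynomial models of mismeasured regressors without instruments, J. Econometrics 200 (2017) 207–222.

[10] S.M. Schennach, Y. Hu, Nonparametric identification and semiparametric estimation of classical measurement error models without side information, J. Amer. Statist. Assoc. 108 (2013) 177–186.

[11] É. Gassiat, S. Le Corff, L. Lehéricy, Deconvolution with unknown noise distribution is possible for multivariate signals, Ann. Statist. 50 (2022) 303–323.

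[12] G. Xu, H. Liu, L. Tong, T. Kailath, A least-squares approach to blind channel identification, IEEE Trans. Signal Process. 43 (1995) 2982–2993.

[13] H. Brunner, Volterra Integral Equations: An Introduction to Theory and Applications, Cambridge University Press, 2017.

[14] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.
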